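\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\pad}{\operatorname{pad}}

\title{A Simple Proof for Combinatorial Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When simple components are stacked so that they partly hide one another, we would like to recover the components from what remains visible. Blum and Ravichandran modeled this task with one-dimensional ``images.'' They showed that $m$ well-structured ``objects'' of length at most $s$ can be learned from $O(2^k m\ln(ms))$ random images with $k$ objects each. Their proof separates frequent substrings from rare ones, assembles the frequent ones, and then recovers the ends of the objects by a further argument. We obtain their guarantee with a simpler algorithm and proof, based on one deterministic fact: any string assembled from observed substrings, running from background to background, contains a whole object. Hence, as soon as every piece of every object has been seen once, a shortest assembly is an object. The proof also saves a factor of $k$ in the number of samples and removes the assumption that the canvas is exponentially large in $k$.
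\end{abstract}

\section{Introduction}

Dictionary learning seeks a small set of components that explains a large set of data. Usually the components are added together. Blum and Ravichandran~\cite{BR} introduced a model in which they occlude one another instead. The dictionary consists of $m$ strings, called objects, each of length at most $s$. An image is formed by dropping $k$ of them at random onto a canvas of $d$ pixels. The objects are $w$-well-structured, meaning that $w$ consecutive pixels identify an object and a position in it.

The main learning theorem of~\cite[Section~3.3]{BR} assumes that the objects have length at least $6wk$, that $s<d/2$, and that $d=\Omega(mk2^k)$. It concludes that all objects can be recovered efficiently, with probability $9/10$, from $O(2^k m\ln(ms))$ images, whatever the depth order.

The difficulty is that the boundaries between objects are not marked. A substring of an image may be a splice of several objects, and a splice may even imitate a piece of an object that is absent. The proof in~\cite{BR} filters out harmful splices by their frequency. This requires showing that such a splice fixes the relative position of two objects, bounding its probability, counting the possible splices, and applying Chernoff bounds. The surviving strings are trimmed and assembled, and a separate routine restores the trimmed ends.

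Our observation is that the splices can be left in. They create false assemblies, but every false assembly contains a true object and is therefore longer than that object. This gives:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item an algorithm consisting of one loop, which finds a shortest assembly, outputs it, and removes it;
\item a self-contained proof of the learning guarantee, in which the only probabilistic step is to see each piece of each object once;
\item the bound $O(2^k (m/k)\ln(ms))$, without the assumption $d=\Omega(mk2^k)$.
\end{itemize}

Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:learning} treats an easy case and then gives the algorithm, the theorem, and an outline of the proof. Appendix~\ref{app:proofs} contains the complete proofs.

\paragraph{Related Work}
The closest work is~\cite{BR}, and we know of no other proof of its theorem. Several of our ingredients come from it. Lemma~\ref{lem:see} is its visibility calculation, which we reprove. It also uses the fact that a long window has few boundaries, so that some $w$ consecutive pixels come from one object and identify it. The two kinds of boundary in Definition~\ref{def:cuts} appear in its inference algorithm. Relatives of Lemma~\ref{lem:cuts} appear in its treatment of endpoint markers and of greedy inference, and its end-recovery routine also chooses a shortest string. What we add is Lemma~\ref{lem:contains}, together with the resulting description of the objects as minimal assemblies.

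Assembling a string by walking in the de Bruijn graph of its substrings is a standard method in computational biology, due to Pevzner~\cite{Pev} and to Idury and Waterman~\cite{IW}; see~\cite{BBT} for recovery guarantees. Random occlusion on a line is also studied in probability, as the one-dimensional case of Matheron's dead leaves model~\cite{Pen}. Our proofs do not rely on results from any of these papers.

\section{Notation, Preliminaries, and Definitions}\label{sec:prelim}

\subsection{Notation and Structural Properties}

There are $m$ objects, each a string of colors of length at most $s$. The background color $b$ occurs in no object. We write $|x|$ for the length of a string $x$ and $x[i:j]$ for its pixels $i$ through $j$. A string \emph{contains} another if it has it as a contiguous substring.

\begin{definition}[$w$-well-structured]
The objects are \emph{$w$-well-structured} if each has length at least $w$ and no string of length $w$ occurs twice among them, whether in two objects or at two positions of one object.
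\end{definition}

\subsection{Image Generation}\label{sec:model}

We use the model that~\cite{BR} calls open room, uniform, and partially random. The canvas is $\{1,\dots,d\}$, and an image is produced in four steps.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item Choose a uniformly random set of $k$ objects.
\item Independently for each chosen object $o$, draw its left endpoint uniformly from the $d+|o|$ positions $-|o|+1,\dots,d$.
\item Order the chosen objects from front to back arbitrarily. The background lies behind all of them.
\item Color each pixel of the canvas according to its \emph{source}: the frontmost object covering it, or the background if there is none.
\end{enumerate}

The following terms are used only in the analysis, since the learner does not see sources.

\begin{definition}[Cuts and segments]\label{def:cuts}
A \emph{window} is an interval of pixels in an image. A \emph{cut} of the window is a boundary between two adjacent pixels of the window that have different sources. It is an \emph{opening} if the source on its right is in front of the source on its left, and a \emph{closing} otherwise. The cuts divide the window into \emph{segments}.
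\end{definition}

At a cut, the source in front is an object. This object does not cover the pixel on the other side, since it would then hide the source of that pixel. So an opening is immediately followed by the first pixel of an object, and a closing is immediately preceded by the last pixel of an object. We say that this object opens or closes there.

\subsection{Formal Statement of the Problem}

The learner is given $w$, $k$, and $S$ independently generated images, called samples. It must output exactly the set of $m$ objects.

\subsection{Sequencing}\label{sec:seq}

Throughout, let
\[
L=3(k+1)w \qquad\text{and}\qquad \pad(x)=b^{L-1}\,x\,b^{L-1}.
\]
Let $E$ be a set of strings of length $L$ with $b^L\notin E$.

\begin{definition}[Candidate]
The \emph{pieces} of a nonempty string $x$ are the length-$L$ substrings of $\pad(x)$. We call $x$ a \emph{candidate} for $E$ if all its pieces belong to $E$.
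\end{definition}

Since $b^L\notin E$, a candidate does not begin with $b$. To find candidates, view each $\sigma\in E$ as an edge from $\sigma[1:L-1]$ to $\sigma[2:L]$. The nonempty closed walks from the vertex $b^{L-1}$ spell exactly the strings $\pad(x)$ for which $x$ is a candidate, and the walk for $x$ has $|x|+L-1$ edges. Breadth-first search therefore finds a shortest candidate or shows that there is none.

\section{Learning}\label{sec:learning}

We begin with two elementary facts about a single image, proved in Appendices~\ref{app:see} and~\ref{app:cuts}.

\begin{lemma}\label{lem:see}
Let $o$ be an object, and let $\sigma$ be a substring of $b^d o\,b^d$ of length $\ell\le d$ that includes a pixel of $o$. A random image contains $\sigma$ with probability at least
\[
p_\ell=\frac km\left(\frac{d-\ell+1}{d+s}\right)^k.
\]
\end{lemma}

\begin{lemma}\label{lem:cuts}
If the string in a window contains no object, then no opening of the window precedes a closing, and the window has at most $k$ cuts.
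\end{lemma}

\subsection{Warmup: Two Objects per Image}

This case is not needed later, but it shows the idea. Collect every nonempty background-free string $x$ such that $bxb$ occurs in a sample. Such an occurrence begins with an opening and ends with a closing, so $x$ contains an object by Lemma~\ref{lem:cuts}. No well-structured object contains another. Hence, once all the objects have been collected, they are exactly the collected strings that are minimal under containment.

For $k=2$ and $s<d/2$ we have $p_{s+2}\ge 1/(8m)$. By a union bound, $8m\ln(10m)$ samples collect all objects with probability at least $9/10$. This gives the two-object guarantee of~\cite[Section~3.2]{BR}.

\subsection{Several Objects per Image}

For general $k$ and $s$ near $d/2$, waiting for an isolated copy of each object costs a factor of about $3^k$. To reach $2^k$, we wait only for pieces of length $L$ and apply the same idea to candidates.

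\begin{algorithm}[ht]
\caption{Learn Objects by Shortest Candidates}\label{alg}
\begin{algorithmic}[1]
\STATE $E\gets$ all length-$L$ substrings of the samples, except $b^L$
\WHILE{$E$ has a candidate}
\STATE output a shortest candidate $x$
\STATE delete from $E$ every string that contains $x[1:w]$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose the objects are $w$-well-structured, $L\le d$, and $0<\delta<1$. Algorithm~\ref{alg} runs in time polynomial in $S$ and $d$. It outputs exactly the $m$ objects with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:general}
S\ \ge\ \frac mk\left(\frac{d+s}{d-L+1}\right)^k\ln\frac{m(s+L)}{\delta}.
\end{equation}
In particular, if $6wk\le s<d/2$, then it succeeds with probability at least $9/10$ whenever
\begin{equation}\label{eq:special}
S\ \ge\ \frac{3}{2k}\,2^k\,m\ln(20ms).
\end{equation}
\end{theorem}

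The hypotheses of~\cite{BR} imply $6wk\le s<d/2$, so~\eqref{eq:special} gives their guarantee over its whole range of parameters.

\paragraph{Proof Outline} There are three steps.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item \textbf{Every candidate contains an object.} This is Lemma~\ref{lem:contains}, and it holds for any set of images. Reading from the background, we begin inside a prefix of an object. Within one image, we can leave a prefix only by completing the object or by starting another prefix. A count over three consecutive blocks extends this reasoning to strings assembled from many images.
\item \textbf{Every object is a candidate.} This holds with high probability, by Lemma~\ref{lem:see} and a union bound.
\item \textbf{A shortest candidate is an object.} This follows from the first two steps. Deleting it leaves the other objects intact, so the argument repeats.
\end{enumerate}

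\paragraph{The Choice of Algorithm}
The theorem in~\cite{BR} is phrased for that paper's Algorithm~3, whereas we prove its guarantee for Algorithm~\ref{alg}. Some change of algorithm is needed to cover the stated range. Algorithm~3 keeps only background-free strings of length $8wk$ that occur at least $\tau S$ times, where $\tau>0$ depends only on $m$ and $k$. If all objects have the permitted length $6wk$, such a string can occur only where two objects touch. Fix the objects and $k$, and let $d\to\infty$. The expected number of such occurrences per image tends to zero, so by Markov's inequality, for any $S$, the output is empty with probability tending to one. This mismatch of constants disappears if the objects are assumed longer, but Theorem~\ref{thm:main} needs no such assumption.

\section{Discussion}

The proof shows that learning in this model requires only that each piece be seen once. The resulting bound is close to the cost of seeing the objects at all. Suppose all objects have length $s$ and one of them is always at the back. A given pixel of that object is then visible with probability exactly $(k/m)(1+s/d)^{-k}$. For $d\ge 2kL$, the right side of~\eqref{eq:general} is at most $2\ln(m(s+L)/\delta)$ times the expected wait for that one pixel.

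Because Algorithm~\ref{alg} trusts every substring it sees, it relies on the images being noiseless, as they are in the theorem of~\cite{BR} considered here. It would be interesting to find a similar minimality argument for corrupted images or for two-dimensional objects.

\appendix
\section{Proofs for the Learning Algorithm}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:see}}\label{app:see}

The object $o$ is chosen with probability $k/m$. Of its at most $d+s$ placements, exactly $d-\ell+1$ put the interval corresponding to $\sigma$ inside the canvas. Fix one of them. Any other chosen object $o'$ meets this interval in $|o'|+\ell-1$ of its $d+|o'|$ placements, so it misses the interval with probability at least $(d-\ell+1)/(d+s)$. The placements are independent. If all $k-1$ other objects miss the interval, the image shows $\sigma$ there under every depth order. \qed

\subsection{Proof of Lemma~\ref{lem:cuts}}\label{app:cuts}

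If an opening precedes a closing, then some two consecutive cuts are an opening and a closing, in that order. The segment between them runs from the first pixel of its source to the last, so the window contains an object, contrary to assumption. In particular, no object both opens and closes in the window. Each of the $k$ objects thus accounts for at most one cut. \qed

\subsection{Every Candidate Contains an Object}

\begin{lemma}\label{lem:contains}
Suppose the objects are $w$-well-structured and every string in $E$ occurs in some image. Then every candidate for $E$ contains an object.
\end{lemma}

\begin{proof}
Suppose that a candidate $x$ contains no object. Then neither does the two-sided infinite string $X=\cdots bb\,x\,bb\cdots$. Divide $X$ into consecutive \emph{tiles} of $w$ pixels, and group these into consecutive \emph{blocks} of $k+1$ tiles. Call a tile \emph{anchored} if either
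\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(a)] it lies entirely to the left of $x$, or
\item[(b)] it forms the last $w$ pixels of an occurrence in $X$ of a prefix $o[1:j]$ of some object $o$, where $j\ge w$.
\end{itemize}

\emph{Choosing a window.} All tiles to the left of $x$ are anchored, and no tile to its right is. So there are three consecutive blocks $A,B,C$ such that $A\cup B$ has at least $k+1$ anchored tiles and $B\cup C$ has fewer than $k+1$. The stretch $ABC$ has length $L$. It includes both anchored and unanchored tiles, so it meets $x$ and is a piece of $x$. It therefore occurs in an image. Fix such an occurrence and identify $ABC$ with that window, so that it has sources, cuts, and segments. Call a tile of the window \emph{pure} if it lies within one segment. By Lemma~\ref{lem:cuts}, at most $k$ tiles of the window are not pure.

\emph{Some pure anchored tile precedes a pure unanchored tile.} Let $G$ be the set of anchored tiles in $A\cup B$, and let $H$ be the set of unanchored tiles in $B\cup C$. These sets are disjoint and each has at least $k+1$ tiles. Since $B$ has only $k+1$ tiles, $(G\cup H)\setminus B$ also has at least $k+1$. Each of these three sets thus has a pure tile. A pure tile of $(G\cup H)\setminus B$ is either an anchored tile of $A$, which precedes all of $H$, or an unanchored tile of $C$, which follows all of $G$. In both cases we get a pure anchored tile $T$ to the left of a pure unanchored tile $T'$.

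\emph{This is impossible.} Let $P$ be the segment containing $T$. We claim that every later tile within $P$ is anchored, and that $P$ does not end at a closing.
\begin{itemize}
\item In case (a), the source of $P$ is the background, which never closes. Since $x$ does not begin with $b$, all of $P$ lies to the left of $x$.
\item In case (b), $T$ reads $o[j-w+1:j]$. As $T$ is pure, well-structuredness forces its source to be $o$, at exactly these positions. The rest of $P$ thus continues with pixels $j+1,j+2,\dots$ of $o$, extending the occurrence of $o[1:j]$ in $X$. So the later tiles within $P$ are anchored, and a closing at the end of $P$ would complete an occurrence of $o$ in $X$.
\end{itemize}
By the claim, $T'$ lies in a later segment $P'$, and $P$ ends at an opening. By Lemma~\ref{lem:cuts}, all subsequent cuts are openings too. Hence $P'$ starts at an opening and is a prefix of an object. But then $T'$ is anchored, a contradiction.
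\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Sampling.} The objects have at most $m(s+L)$ pieces in total, and none of them is $b^L$. By Lemma~\ref{lem:see} and~\eqref{eq:general}, the probability that some piece occurs in no sample is at most
\[
m(s+L)\,e^{-p_LS}\le\delta.
\]
Assume that every piece occurs, so that initially every object is a candidate.

\emph{Correctness.} We show by induction that each round outputs a new object, and that the objects not yet output remain candidates. Let $x$ be the shortest candidate chosen in some round. By Lemma~\ref{lem:contains}, $x$ contains an object $o$. Some piece of $x$ contains $o[1:w]$ and is still in $E$, so $o$ has not been output. Thus $o$ is a candidate, and $x=o$ because $x$ is shortest. By well-structuredness, $o[1:w]$ occurs in no piece of any other object, so the deletion preserves the remaining objects as candidates. The loop therefore outputs each object once and then stops.

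\emph{Running time.} For any samples, $E$ starts with at most $Sd$ strings. Each round uses one breadth-first search and deletes at least one string, so the time is polynomial in $S$ and $d$.

\emph{The special case.} Suppose $6wk\le s<d/2$. Then $L\le\frac{k+1}{2k}\,s$, which gives both $L\le s$ and $L\le(1+\frac1k)\frac d4$. By Bernoulli's inequality,
\[
\left(\frac{d-L+1}{d+s}\right)^k
\ \ge\ \left(\frac{1-\frac14(1+\frac1k)}{3/2}\right)^k
\ =\ 2^{-k}\left(1-\frac1{3k}\right)^k
\ \ge\ \frac23\,2^{-k}.
\]
Since $s+L\le 2s$, condition~\eqref{eq:special} implies~\eqref{eq:general} with $\delta=1/10$. \qed

\end{document}
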